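\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\itemname}[1]{\textup{[#1]}}

\title{Phylogenies without Clean Data:\\ How Much of the Tree Survives Systematic Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a phylogeny on $n$ leaves can be reconstructed when an $\eps$ fraction of every sequence may be altered arbitrarily. For a known reversible substitution model, we give a polynomial-time algorithm that returns a contracted forest with no false splits. It uses $\eps^{-2}\log n$ sites and assumes nothing about the tree. If branch lengths are at most $g$, then at any fixed resolution the forest has at most $1+n\eps^{1/\gamma-o(1)}$ trees, where $\gamma=\max\{g/\log 2,\ 2g/\log 2-1/2\}$. On a Yule tree with speciation rate $\beta$, it recovers most of a typical clade of age $(1-o(1))\log(1/\eps)/\max\{1,2-\beta/2\}$. For the two-state symmetric model we show that no method improves this exponent or this age, however long the sequences are. Both formulas change at the Kesten--Stigum bound.
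\end{abstract}

\section{Introduction}

A \emph{phylogeny} records the order in which a group of species diverged. It is inferred from aligned sequences observed at its leaves. Since the work of Erd\H{o}s et al.~\cite{ESSW}, theory has measured the difficulty of this task by the number of sites it requires. Daskalakis, Mossel and Roch~\cite{DMR} asked how much of an \emph{arbitrary} tree can be recovered from the data at hand. Their answer is a forest, in which short edges are contracted and deep edges are pruned.

In that theory, contraction and pruning disappear as the sequences grow. This conclusion depends on two premises:
\begin{itemize}
\item[a)] \emph{[Exact Model]} Every site evolves according to the assumed Markov process.
\item[b)] \emph{[Exact Data]} Every site is read and aligned correctly.
\end{itemize}
Real alignments satisfy neither. Convergent selection, contamination and misalignment cause errors that are correlated across species and do not average out. With genome-scale data, such \emph{systematic} errors are a principal obstacle to resolving old divergences~\cite{Ph}.

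In this paper we ask how much of the tree survives when each sequence is correct only outside an $\eps$ fraction of its sites. We think of $\eps$ as a small constant and of the tree as very large, so that recovering all of it is out of the question. We show that contraction and pruning are then unavoidable. We also give an algorithm, free of assumptions on the branch lengths, which attains the optimal amount of pruning for trees with bounded edges and for Yule trees, in the two-state symmetric model. On balanced trees with short edges it sees twice as far into the past as the two-leaf marginals allow.

\subsection{What survives the errors?}

\paragraph{The input.}
Let $T$ be a finite tree with positive edge lengths, leaf set $L=[n]$, $n\ge2$, and internal degrees at least $3$. We regard $T$ as a metric space $(T,d)$ that includes the interior points of its edges. We write $[x,y]$ for the path from $x$ to $y$, and $\rho(x,y)=e^{-d(x,y)}$. Logarithms are natural.

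A site $\sigma$ evolves on $T$ under a known irreducible reversible rate matrix $Q$ on a finite state space, started from stationarity. We scale time so that the second eigenvalue of $Q$ is $-1$. Let $\nu$ be a corresponding right eigenvector with stationary variance $1$, and put $X_x=\nu(\sigma_x)$. Then $\E X_x=0$ and $\E X_xX_y=\rho(x,y)$. In the two-state symmetric (CFN) model, $X_x=\sigma_x\in\{\pm1\}$.

\begin{definition}[Corruption]
Generate $k$ independent sites. An \emph{$\eps$-corruption} is obtained by changing at most $\eps k$ entries in the sequence of each leaf. The changes may depend on the tree and on all the data.
\end{definition}

Throughout the paper we assume
\begin{equation}\label{eq:standing}
0<\eps\le 1/18,\qquad k\ge \eps^{-2}\log n .
\end{equation}
Different sequences may be changed at different sites, so every column of the alignment may contain errors.

\paragraph{Contraction and pruning.}
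For $K\subseteq L$, the \emph{hull} $[K]$ is the union of the paths between leaves of $K$. Suppressing its vertices of degree $2$ gives the restricted tree $T|_K$. Our solution concept is adapted from~\cite{DMR}.

\begin{definition}[Accurate Forest]
A \emph{$\tau$-accurate forest} is a partition of $L$ into \emph{blocks}, with a tree on each block, such that:
\begin{enumerate}
\item \itemname{Resolution} The tree on a block $K$ is obtained from $T|_K$ by contracting some internal edges, each of length at most $\tau$.
\item \itemname{Approximate Disjointness} The hulls of two different blocks share no path of length greater than $\tau$.
\end{enumerate}
\end{definition}

\paragraph{Legibility.}
We measure the depth of a point by how well its state can be estimated from the leaves. A \emph{weight vector} is a nonzero $w\in[0,\infty)^L$. Put
\[
|w|=\sum_i w_i,\qquad \ip{w}{w'}=\sum_{i,j}w_iw'_j\,\rho(i,j),\qquad \|w\|=\ip ww^{1/2},\qquad u_w(x)=\sum_iw_i\,\rho(i,x).
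\]
The statistic $\sum_iw_iX_i$ has covariance $u_w(x)$ with $X_x$ and standard deviation $\|w\|$. Its sensitivity to errors is governed by $|w|$. Given $A\ge V\ge1$ and $J\subseteq L$, define
\[
\|w\|_*=\max\Big\{\frac{|w|}{A},\frac{\|w\|}{V}\Big\},\qquad
\kappa(J,x)=\min\{\|w\|_*:\ \operatorname{supp}w\subseteq J,\ u_w(x)=1\},
\]
with $\kappa(\emptyset,x)=\infty$. We will often use that
\begin{equation}\label{eq:lip}
\kappa(\{i\},i)\le1,\qquad \kappa(J,y)\le e^{d(x,y)}\kappa(J,x).
\end{equation}

\begin{definition}[Legible Set]
A set $K\subseteq L$ is \emph{$(A,V,g)$-legible} if it is a singleton, or if $[K]$ can be rooted at a point other than a leaf so that every edge has length at most $g$ and every vertex $v$ satisfies $\kappa(K_v,v)\le1$. Here the vertices are the root, the leaves and the branch points of $[K]$, and $K_v$ is the set of leaves of $K$ at or below $v$.
\end{definition}

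A legible set need not be a clade. Its edges may be arbitrarily short and its degrees arbitrarily large, and the rest of $T$ may attach to it anywhere.

\subsection{Main results and corollaries}

\paragraph{Main result.} Up to logarithms and a factor depending on $g$, every legible set can be resolved down to edges of length $\eps AV$.

\begin{theorem}[Main Result]\label{thm:main}
There are a constant $C=C(Q)$ and an algorithm, running in time polynomial in $n$ and $k$, with the following property. Assume~\eqref{eq:standing}. Let the algorithm be given $\eps$ and parameters $A\ge V\ge1$, $g>0$ such that
\[
\tau:=C\,e^{10g}\,\eps AV\log^2(1/\eps)\le1 .
\]
For every phylogeny $T$, with probability at least $1-n^{-2}$, the following hold for all $\eps$-corruptions:
\begin{enumerate}
\item \itemname{Accuracy} The output is a $\tau$-accurate forest.
\item \itemname{Depth Guarantee} Every $(A,V,g)$-legible set is contained in one block.
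\end{enumerate}
\end{theorem}

The parameters $A,V,g$ are chosen by the user and are not assumptions on $T$.

\paragraph{Erasure.} The converse involves a similar product of two factors.

\begin{theorem}[Erasure]\label{thm:erase}
Consider the CFN model and assume~\eqref{eq:standing}. Root $T$ at a point $o$, and let $S\ni o$ be a finite set of points. For $x\in S$, let $L_x$ be the set of leaves whose lowest ancestor in $S$ is $x$. Suppose that for all $x\in S\setminus\{o\}$ and $i\in L_x$,
\begin{equation}\label{eq:erase}
\rho(i,x)\cdot\min\Big\{1,\ \Big(\sum_{j\text{ not below }x}\rho(j,x)^2\Big)^{1/2}\Big\}\le\eps .
\end{equation}
Then there is a random $\eps$-corruption after which the data are within $n^{-2}$, in total variation, of data in which the sets $L_x$ have their original laws and are mutually independent.
\end{theorem}

In particular, any tree can be cut simultaneously at any points that are at distance at least $\log(1/\eps)$ from all leaves.

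\paragraph{Dense case.} Following Mossel~\cite{M07}, we measure how much of the tree is lost by the number of trees in the forest. Let
\[
\gamma=\gamma(g)=\max\Big\{\frac{g}{\log2},\ \frac{2g}{\log2}-\frac12\Big\}.
\]
The two expressions agree at the Kesten--Stigum bound $g^*=\log\sqrt2$.

\begin{corollary}[Dense Case]\label{cor:dense}
Fix $g>0$ and assume~\eqref{eq:standing}.
\begin{enumerate}
\item \itemname{Recovery} Let $0<\tau\le1$. If all edges of $T$ have length at most $g$, then from any $\eps$-corruption one can compute in polynomial time, with probability at least $1-n^{-2}$, a $\tau$-accurate forest with at most
\[
\max\Big\{1,\ C(Q,g)\,n\,\big(\eps\log^3(1/\eps)/\tau\big)^{1/\gamma}\Big\}\quad\text{trees.}
\]
\item \itemname{Pruning Is Necessary} In the CFN model, let $n$ be a power of $2$ and let $\tau<g$. For every method there are a tree with all edges of length $g$ and a random $\eps$-corruption on which the method returns a $\tau$-accurate forest with at most $n\eps^{1/\gamma}/12$ trees with probability at most $3^{-n\eps^{1/\gamma}/16}+n^{-2}$.
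\item \itemname{Contraction Is Necessary} In the CFN model, let $n\ge4$ be a power of $2$ and let $0<\lambda\le\min\{g,\eps(n/2)^\gamma\}$. There are three trees, with one edge of length $\lambda$ and all others of length $g$, which differ only in the split of that edge and which no method identifies from $\eps$-corrupted data with average probability above $1/3+n^{-2}$.
\end{enumerate}
\end{corollary}

Thus, in the CFN model at a fixed resolution $\tau<g$, the worst-case number of trees per leaf for large $n$ is $\eps^{1/\gamma}$, up to powers of $\log(1/\eps)$. When $n$ is small enough for Part~1 to give a single tree, the best resolution is $\eps n^\gamma$, up to the same kind of factor.

\paragraph{Yule case.} In a Yule tree of age $h$, a single lineage starts at height $h$, lineages split at rate $\beta$, and the leaves are at height $0$. Its branch lengths have no upper or lower bound independent of $h$. Let
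\[
h^*=\frac{\log(1/\eps)}{\max\{1,\ 2-\beta/2\}} .
\]
Here the Kesten--Stigum bound is $\beta=2$.

\begin{corollary}[Yule Case]\label{cor:yule}
Fix $\beta>0$ and $0<\alpha<1$, assume~\eqref{eq:standing}, and let $\eps\to0$.
\begin{enumerate}
\item \itemname{Recovery} Suppose some clade of $T$ is a Yule tree of age $(1-\alpha)h^*$, the rest of $T$ being arbitrary. With suitable parameters and with probability $1-o(1)$, the algorithm returns an $\eps^{\alpha/2}$-accurate forest in which one block contains a $1-o(1)$ fraction of the clade.
\item \itemname{Erasure} In the CFN model, let $T$ be a Yule tree of any age greater than $h=(1+\alpha)h^*$. Among the lineages at height $h$, the expected number that violate~\eqref{eq:erase} is at most $2\eps^{2\alpha}$ times the expected total. By Theorem~\ref{thm:erase}, the clades of all the other lineages can be made independent of each other and of the remaining leaves.
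\end{enumerate}
\end{corollary}

\subsection{Related work}

Forests with guarantees were introduced by Mossel~\cite{M07}, and contraction of short edges by Gronau, Moran and Snir~\cite{GMS}. The two were combined in~\cite{DMR}, whose algorithm is our last step. That algorithm already tolerates corruption, because an error of order $\eps$ in each correlation leaves distances up to about $\log(1/\eps)$ accurate. It recovers edges crossed by a leaf-to-leaf path of about half this length.

With clean data, reconstructing ancestral sequences removes the dependence on depth below the Kesten--Stigum bound~\cite{M04,DMR2,MHR}. Roch~\cite{R} showed that averaging pairwise correlations achieves the same. These results assume that the edges to be resolved are bounded below in length. We take from them the plan of growing a forest by comparing estimated ancestors. Weighted linear estimators of ancestral states come from~\cite{EKPS,MP}, and their use with estimated parameters is studied in~\cite{MRS}.

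Our error model is the value-fraction adversary of Liu et al.~\cite{LPRT}, who study mean estimation and describe the adversary by couplings. Zhang and Tan~\cite{ZT} learn Gaussian latent trees from corrupted entries using truncated inner products of pairs of observed variables. For a known tree, Janson and Mossel~\cite{JM} study root reconstruction under independent noise. Hopkins and Li~\cite{HL} prove that an adversary can hide the root by changing an inverse-polynomial fraction of the leaves. The first factor in~\eqref{eq:erase} comes from a coupling like theirs, and the second from an inequality of the kind proved by Evans et al.~\cite{EKPS}.

\subsection{Discussion of the results}

The table shows the height up to which clades are resolved in a balanced CFN tree with all edges of length $g$. Heights are in units of $\log(1/\eps)$, as $\eps\to0$.

\begin{center}
\begin{tabular}{|l||c|c|}
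\hline
 & $g\le g^*$ & $g>g^*$\\
\hline\hline
Guarantee of~\cite{DMR} & $1/4$ & $1/4$\\
\hline
Limit for two-leaf marginals (Proposition~\ref{prop:pairs}) & $1/2$ & $1/2$\\
\hline
Our algorithm & $1$ & $g/(2g-g^*)$\\
\hline
Limit for all methods & $1$ & $g/(2g-g^*)$\\
\hline
\end{tabular}
\end{center}

Three ideas are behind the algorithm.
\begin{itemize}
\item \emph{Clipping.} We average over leaves within a site and clip the average before forming products. This lowers the effect of corruption from order $\eps A^2$ to about $\eps AV$. It is the only step that uses more than pairwise correlations.
\item \emph{Ladders.} Among short edges we cannot tell which ancestor a weighted average estimates, nor with what bias. We write a leaf-to-leaf correlation as a telescoping product in which all these unknowns cancel. This turns distances with constant error into distances with small error, so errors do not build up as blocks merge.
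\item \emph{Two-sided probes.} The hulls of blocks may cross. At each point that we use, we keep two estimators in different directions. One of them faces away from any other given point, which lets us compare blocks without assuming that their hulls are disjoint.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} proves Theorem~\ref{thm:main} and the recovery statements of the corollaries. Section~\ref{sec:tight} proves Theorem~\ref{thm:erase} and the other lower bounds. Section~\ref{sec:impl} covers the running time, and Appendix~\ref{app} analyzes the clipped estimator.

\section{Algorithm}\label{sec:alg}

The algorithm maintains a partition of $L$ into blocks, each with a table of distances.

\begin{definition}[Table]
A \emph{$(\zeta,M)$-table} on $K$ is a symmetric map $D:K\times K\to[0,\infty]$, zero on the diagonal, such that $D\ge d$ everywhere and $D(i,j)\le d(i,j)+\zeta$ whenever $d(i,j)\le M$.
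\end{definition}

\paragraph{Access to the data.} Let $Y^t_i$ be the value of $\nu$ at the observed state of leaf $i$ at site $t$. Let $\bar\nu=\max|\nu|$ and $B=4\bar\nu V\log(1/\eps)$, and let $\psi$ clip a real number to $[-B,B]$. We estimate $\ip w{w'}$ by
\[
\widehat\Gamma(w,w')=\frac{\|w\|_*\|w'\|_*}{k}\sum_{t=1}^k\psi\Big(\frac{w\cdot Y^t}{\|w\|_*}\Big)\,\psi\Big(\frac{w'\cdot Y^t}{\|w'\|_*}\Big)
\]
in the idealized case that the norms are known. The algorithm knows only an upper bound $s$ on the two norms, so what it computes is
\[
\widehat\Gamma_s(w,w')=\frac{s^2}{k}\sum_{t=1}^k\psi(w\cdot Y^t/s)\,\psi(w'\cdot Y^t/s).
\]

\begin{lemma}[Clipped Estimator]\label{lem:clip}
There is $C=C(Q)$ such that, with $\delta=C\eps AV\log(1/\eps)$, the following holds with probability at least $1-n^{-2}$. For all $\eps$-corruptions, all $s>0$ and all weight vectors with $\|w\|_*,\|w'\|_*\le s$,
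\[
|\widehat\Gamma_s(w,w')-\ip w{w'}|\le\delta s^2 .
\]
\end{lemma}

\paragraph{Constants.} Proposition~\ref{prop:probe} below provides a function $\Phi(\zeta)\ge1$ of $\zeta$ alone. Define the absolute constants
\[
C_0=\Phi(1),\qquad C_1=\max\{9,\log(2C_0^2)\},\qquad \zeta_0=23(C_1+2),
\]
and then
\[
G=2g+2+C_1,\quad c=C_0e^{G},\quad c'=ce^{G},\quad r=\log(2c'A),\quad R=r+11\zeta_0,
\]
\[
\delta'=(C_0c')^2\delta,\qquad \eta=200\,R\,(\Phi(\zeta_0)c')^2\delta .
\]
Note that $c'=O(e^{4g})$. The hypothesis $\tau\le1$ gives $e^{4g}A\le1/\eps$, so $R=O(\log(1/\eps))$. If the constant in Theorem~\ref{thm:main} is large enough, we therefore have
\begin{equation}\label{eq:small}
8\eta\le\tau\le1,\qquad 4\delta'\le e^{-G-2}.
\end{equation}

\paragraph{Stations.} For leaves $a,b$ and an integer $s\ge0$, let $x(a,b,s)$ be the point of $[a,b]$ at distance $\min\{s,d(a,b)\}$ from $a$. A \emph{station} of a block $K$ with table $D$ is a triple $(a,b,s)$ with $a,b\in K$, $D(a,b)\le2R$ and $0\le s\le\lceil D(a,b)\rceil$. We allow $a=b$, and we refer to a station by its point $x(a,b,s)$.

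\paragraph{Outline.} Start with singleton blocks.
\begin{itemize}
\item \textbf{Main Loop.} Repeat the following over all pairs of blocks $K,K'$, until no pair merges.
\begin{itemize}
\item \textbf{Probing.} At each station of $K$ and of $K'$, compute two weight vectors and test whether the station is \emph{bright} (Proposition~\ref{prop:probe}).
\item \textbf{Gluing.} Compute upper bounds $\Lambda$ on the distances between stations (Proposition~\ref{prop:stations}). Call $K,K'$ \emph{adjacent} if $\Lambda(x,x')\le G$ for some stations $x$ of $K$ and $x'$ of $K'$. If they are not adjacent, go to the next pair. Otherwise compute a $(\zeta_0,10R)$-table on $K\cup K'$ (Proposition~\ref{prop:glue}).
\item \textbf{Refinement.} Convert it into an $(\eta,6R)$-table $D$ (Proposition~\ref{prop:ladder}).
\item \textbf{Merging.} Replace $K,K'$ by $K\cup K'$, with table $D$, if either rule applies:
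\begin{itemize}
\item[(M1)] $\Lambda(x,x')\le G$ for some bright stations $x$ of $K$ and $x'$ of $K'$;
\item[(M2)] some $a,b\in K$ and $a',b'\in K'$ have $D(a,b),D(a',b')\le6R$ and
\[
D(a,b)+D(a',b')-D(a,a')-D(b,b')>2\eta .
\]
\end{itemize}
\end{itemize}
\item \textbf{Output.} Run the algorithm of~\cite{DMR} on the table of each block.
\end{itemize}

\section{Analysis of the Algorithm}\label{sec:analysis}

We work on the event of Lemma~\ref{lem:clip}, so the analysis is deterministic. The main loop will preserve the following property with constant $c$.

\begin{definition}[Visibility]
A \emph{branch} of $[K]$ at $x\in[K]$ is a component of $[K]\setminus\{x\}$. The set $K$ is \emph{$c$-visible} if $\kappa(K\cap U,x)\le c$ for every $x\in[K]$ and every branch $U$ at $x$.
\end{definition}

If $\|w\|_*\le c'$, the leaves farther than $r$ from $x$ contribute at most $c'Ae^{-r}=1/2$ to $u_w(x)$. Removing them does not increase $\|w\|_*$, because $\rho\ge0$. Hence
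\begin{equation}\label{eq:trim}
\kappa(J,x)\le c'\quad\Longrightarrow\quad \kappa(\{l\in J:d(l,x)\le r\},x)\le2\kappa(J,x).
\end{equation}
In particular, in a $c'$-visible set every branch at $x$ contains a leaf within distance $r$ of $x$.

\subsection{Probing: Estimating a point from one side}

For leaves $a,b,l$, let $\pr(l)$ be the distance from $a$ to the point of $[a,b]$ nearest to $l$. Given $x\in[a,b]$, we say that $l$ is \emph{left} of $x$ if $l=a$ or $\pr(l)<d(a,x)$. It is \emph{right} of $x$ if $l=b$ or $\pr(l)>d(a,x)$.

\begin{proposition}[Probes]\label{prop:probe}
There is a function $\Phi\ge1$ for which the following holds. Let $K$ be $c'$-visible with a $(\zeta,M)$-table $D$, where $c'\ge3$, $\zeta\ge1$ and $R\ge r+11\zeta$. Let $a,b\in K$ satisfy $d(a,b)\le M-3R$, and let $x=x(a,b,s)$ with $0\le s\le\lceil D(a,b)\rceil$. From $D$ one can compute:
\begin{enumerate}
\item \itemname{Two Sides} Weight vectors $P$ and $P'$ on $K$, supported left and right of $x$ respectively. Each $w\in\{P,P'\}$ has $1\le u_w(x)\le\Phi(\zeta)$ and $\|w\|_*\le\Phi(\zeta)c'$.
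\item \itemname{Brightness} A label, \emph{bright} or not. The label is bright if $\kappa(K,x)\le3$, and it is not bright if $\kappa(K,x)>\Phi(\zeta)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Locating the leaves.} Put $s_a=s$ and $s_b=D(a,b)-s$. Considering the cases $s\le d(a,b)$ and $s>d(a,b)$ gives
\begin{equation}\label{eq:sp}
|s_p-d(p,x)|\le2\zeta\qquad(p=a,b).
\end{equation}
Let $f_p(l)=d(l,p)-d(p,x)$ and $\hat f_p(l)=D(l,p)-s_p$. In a tree,
\[
d(l,x)=\max\{f_a(l),f_b(l)\},\qquad f_b(l)-f_a(l)=2\big(d(a,x)-\pr(l)\big).
\]
We always have $\hat f_p\ge f_p-2\zeta$, and $\hat f_p(l)\le f_p(l)+3\zeta$ if $d(l,x)\le R$. Define
\[
D(l,x)=2\zeta+\max\{\hat f_a(l),\hat f_b(l)\},\qquad J=\{l\in K: D(l,x)\le R\}.
\]
Then $J$ contains every leaf of $K$ within $R-5\zeta$ of $x$, and only leaves within $R$ of $x$. On $J$ we have $0\le D(l,x)-d(l,x)\le5\zeta$, and $\hat f_b-\hat f_a$ is within $5\zeta$ of $f_b-f_a$. Let
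\[
J_a=\{l\in J:\ l=a\ \text{ or }\ \hat f_b(l)-\hat f_a(l)>5\zeta\}.
\]
All leaves of $J_a$ are left of $x$, and $J_a$ contains every $l\in J$ with $\pr(l)<d(a,x)-5\zeta$.

\emph{A good vector exists.} We claim that $\kappa(J_a,x)\le2e^{6\zeta}c'$. If $d(a,x)\le6\zeta$, then $a\in J_a$ and~\eqref{eq:lip} gives the claim. Otherwise let $y\in[a,x]$ be at distance $6\zeta$ from $x$, and consider the branch at $y$ that contains $a$. Its leaves within $r$ of $y$ belong to $J_a$, because $r+6\zeta\le R-5\zeta$. The claim follows from visibility, \eqref{eq:trim} and~\eqref{eq:lip}.

\emph{Finding one.} On $J\times J$ we have $e^{-D}\le\rho\le e^{\zeta-D}$. Find a positive semidefinite matrix $\Sigma$ with $\frac12e^{-D}\le\Sigma\le3e^{\zeta-D}$ entrywise; the matrix $\rho$ shows that one exists. Since weight vectors are nonnegative, $w^{\top}\Sigma w$ is within a factor $3e^\zeta$ of $\|w\|^2$. Now solve, to within a factor $2$, the convex program
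\[
\text{minimize }\ \max\Big\{\frac{|w|}A,\frac{\sqrt{w^\top\Sigma w}}{V}\Big\}\quad\text{over }w\ge0\text{ on }J_a\text{ with }\sum_lw_le^{-D(l,x)}=1 .
\]
The constraint implies $1\le u_w(x)\le e^{5\zeta}$. So both the value found and the norm $\|\cdot\|_*$ of the solution agree with $\kappa(J_a,x)$ up to a factor $F(\zeta)$ that depends only on $\zeta$. This gives $P$, and $P'$ is symmetric.

For Part~2, solve the same program over $J$, and call $x$ bright if the value is at most $6F(\zeta)$. If $\kappa(K,x)\le3$, then $\kappa(J,x)\le6$ by~\eqref{eq:trim}, so $x$ is bright. If $x$ is bright, then $\kappa(K,x)\le\kappa(J,x)\le6F(\zeta)^2$.
\end{proof}

\subsection{Refinement: From coarse distances to fine ones}

\begin{proposition}[Ladder]\label{prop:ladder}
From a $(\zeta_0,10R)$-table $D$ on a $c'$-visible set, one can compute an $(\eta,6R)$-table on that set.
\end{proposition}

\begin{proof}
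Consider each unordered pair $i\ne j$. If $D(i,j)>6R+\zeta_0$, then $d(i,j)>6R$ and we output $\infty$. Otherwise $d(i,j)\le7R$, so Proposition~\ref{prop:probe} applies. Let $m=\lceil D(i,j)\rceil$ and $x_s=x(i,j,s)$, so that $x_0=i$ and $x_m=j$. Let $P_s,P'_s$ be the left and right probes at $x_s$. Replace $P_0$ by the unit mass at $i$, and $P'_m$ by the unit mass at $j$.

For $s\le t$, the path from a leaf left of $x_s$ to a leaf right of $x_t$ passes through $x_s$ and then $x_t$. Therefore
\[
\ip{P_s}{P'_t}=u_{P_s}(x_s)\,\rho(x_s,x_t)\,u_{P'_t}(x_t).
\]
The unknown factors $u$ now cancel, leaving the exact identity
\[
\rho(i,j)=\frac{\prod_{s=0}^{m-1}\ip{P_s}{P'_{s+1}}}{\prod_{s=1}^{m-1}\ip{P_s}{P'_s}} .
\]
There are at most $16R$ inner products here, and each is at least $e^{-1}$. Lemma~\ref{lem:clip} estimates each with error at most $(\Phi(\zeta_0)c')^2\delta=\eta/(200R)$. Each logarithm therefore has error at most $2e\eta/(200R)$, and we obtain $d(i,j)$ to within $\eta/2$. Output this estimate plus $\eta/2$.
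\end{proof}

\subsection{Gluing: Comparing two blocks}

In this subsection $K$ and $K'$ are disjoint $c$-visible sets with $(1,6R)$-tables. Their hulls may intersect. Proposition~\ref{prop:probe} applies at every station with $\zeta=1$.

Each leaf $i\in K$ is the station $(i,i,0)$. Every other point of $[K]$ has two branches, so it lies between two leaves of $K$ at distance at most $2r$ from each other. Hence every point of $[K]$ is within distance $1$ of a station of $K$.

\begin{proposition}[Station Distances]\label{prop:stations}
One can compute $\Lambda(x,y)\ge d(x,y)$ for all stations $x,y$ of the two blocks, such that $\Lambda(x,y)\le d(x,y)+C_1$ in the following cases:
\begin{enumerate}
\item \itemname{Within a Block} $x,y$ belong to the same block and $d(x,y)\le R$;
\item \itemname{Across Blocks} $x,y$ belong to different blocks and $d(x,y)\le G+2$.
\end{enumerate}
\end{proposition}

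\begin{proof}
Let $x\in[a,b]$ and $y\in[a',b']$ be stations of one block. In a tree,
\[
d(x,y)=\max_{p\in\{a,b\},\,q\in\{a',b'\}}\big(d(p,q)-d(p,x)-d(q,y)\big).
\]
Set $\Lambda(x,y)=4+\max_{p,q}(D(p,q)-s_p-s'_q)$, where $s_p$ and $s'_q$ are the estimates in~\eqref{eq:sp} for the two stations. Then $\Lambda\ge d$. If $d(x,y)\le R$, then every $d(p,q)\le5R$, so $\Lambda(x,y)\le d(x,y)+9$.

For stations of different blocks, let $\Gamma$ be the least of the four inner products between a probe at $x$ and a probe at $y$. We claim that
\[
\rho(x,y)\le\Gamma\le C_0^2\,\rho(x,y).
\]
The lower bound follows from $\rho(l,l')\ge\rho(l,x)\rho(x,y)\rho(y,l')$. For the upper bound we need a pair of probes on whose supports this is an equality. Either a probe at $x$ is supported on $\{x\}$, or the two probes lie in two different components of $T\setminus\{x\}$. The same holds at $y$. If $x\ne y$, choose at $x$ a probe that avoids the component containing $y$, and conversely. If $x=y$, this point is not a leaf, since $K\cap K'=\emptyset$, and we choose two probes in different components. This proves the claim.

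Lemma~\ref{lem:clip} gives an estimate $\widetilde\Gamma$ within $\delta'$ of $\Gamma$. Put $\Lambda(x,y)=\log\big(C_0^2/(\widetilde\Gamma-\delta')\big)$ if $\widetilde\Gamma>\delta'$, and $\Lambda(x,y)=\infty$ otherwise. Then $\Lambda\ge d$. If $d(x,y)\le G+2$, then~\eqref{eq:small} gives $\widetilde\Gamma-\delta'\ge\rho(x,y)/2$, and so $\Lambda(x,y)\le d(x,y)+\log(2C_0^2)$.
\end{proof}

\begin{proposition}[Union of Adjacent Blocks]\label{prop:glue}
Suppose $\Lambda(x,x')\le G$ for stations $x$ of $K$ and $x'$ of $K'$.
\begin{enumerate}
\item \itemname{Visibility} The set $K\cup K'$ is $c'$-visible. It is $c$-visible if the hulls intersect or if $x$ and $x'$ are bright.
\item \itemname{Coarse Table} Shortest paths through the stations, with lengths $\Lambda$, give a $(\zeta_0,10R)$-table on $K\cup K'$.
\end{enumerate}
\end{proposition}

\begin{proof}
If the hulls intersect, then $[K\cup K']=[K]\cup[K']$. Otherwise $[K\cup K']$ also contains a bridge between them. The bridge is part of $[x,x']$, which has length at most $G$.

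For Part~1, let $U$ be a branch of $[K\cup K']$ at $z$. If an initial segment of $U$ lies in one of the two hulls, then $U$ contains a branch of that hull at $z$, and the bound $c$ is inherited. Otherwise $U$ starts along the bridge. Then $z\in[x,x']$, and $U$ contains a whole block, say $K$. By~\eqref{eq:lip}, $\kappa(K,z)\le e^G\kappa(K,x)$. This is at most $e^Gc=c'$ in general, and at most $e^GC_0=c$ if $x$ is bright.

For Part~2, shortest paths are at least $d$ by the triangle inequality. Let $i\in K$ and $j\in K'$ have $d(i,j)\le10R$. The path $[i,j]$ consists of a segment in $[K]$, a segment of length at most $G$ (a single point if the hulls intersect), and a segment in $[K']$. Cut the two outer segments into a total of at most $22$ pieces of length at most $R/2$. Move each cut point other than $i,j$ by at most $1$, to a station of its block. By Proposition~\ref{prop:stations}, each of the at most $23$ steps adds an error of at most $C_1+2$. Pairs in the same block are handled in the same way, without the middle segment.
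\end{proof}

\subsection{Proof of Main Theorem}

We use the following result of Daskalakis, Mossel and Roch~\cite[Theorem~1, Corollary~1 and Propositions~5, 7, 8]{DMR}. Suppose every edge of a phylogeny lies on a leaf-to-leaf path of length at most $\Delta$. Suppose $\hat d$ is symmetric and $|\hat d-d|<t$ on all pairs with $\min\{d,\hat d\}<M+t$. Let $m$ satisfy $\max\{3t,\Delta+t\}<m<(M-3t)/2$. Given $\hat d,t,M,m$, their algorithm returns in polynomial time a single tree whose splits are all correct and include those of all edges longer than $4t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Invariant.} Every block is $c$-visible and has an $(\eta,6R)$-table. This holds for singletons. For adjacent blocks, Propositions~\ref{prop:glue} and~\ref{prop:ladder} give such a table on the union. Under (M1) the union is $c$-visible by Proposition~\ref{prop:glue}. Under (M2) we have $d(a,b)+d(a',b')>d(a,a')+d(b,b')$. This forces $[a,b]$ to meet $[a',b']$, so the union is again $c$-visible.

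\emph{Resolution.} Let $yz$ be an edge of $T|_K$ for a final block $K$. The branch at $y$ containing $z$ has a leaf within $r$ of $y$, and likewise with $y,z$ exchanged. So we may take $\Delta=2r$, $t=2\eta$, $M=5R$ and $m=2R$ in the result above. Only edges of length at most $8\eta\le\tau$ are contracted.

\emph{Approximate disjointness.} Suppose the hulls of final blocks $K\neq K'$ share a path $[y,z]$ of length $\ell>2\eta$. We may assume $\ell\le1$. Both blocks have a station within $1$ of $y$, so they are adjacent. Neither $y$ nor $z$ is a leaf. Choose $a\in K$ and $a'\in K'$ within $r$ of $y$, in branches at $y$ that do not contain $z$. Choose $b,b'$ similarly at $z$. Then
\[
d(a,b)+d(a',b')-d(a,a')-d(b,b')\ge2\ell .
\]
All four distances are at most $2r+1$, so the expression in (M2) is at least $2\ell-2\eta>2\eta$. The blocks would have been merged, a contradiction.

\emph{Depth.} Let $J$ be legible. We show, from the leaves up, that each $J_v$ lies in one final block. Suppose $y,y'$ are children of $v$ with $J_y\subseteq K$ and $J_{y'}\subseteq K'\ne K$. Then $y\in[K]$ and $\kappa(K,y)\le1$. A station $x$ of $K$ within $1$ of $y$ has $\kappa(K,x)\le e<3$, so it is bright. Choose $x'$ near $y'$ in the same way. Since $d(x,x')\le2g+2$, we have $\Lambda(x,x')\le G$. So (M1) applies, a contradiction.

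The running time is treated in Section~\ref{sec:impl}.
\end{proof}

\subsection{Finding legible sets: Dense trees and Yule trees}

\begin{proof}[Proof of Corollary~\ref{cor:dense}, Part 1]
Let $N=\lfloor(\tau/(C'\eps\log^3(1/\eps)))^{1/\gamma}\rfloor$, with $C'=C'(Q,g)$ large. If $N=0$, the forest of singletons satisfies the claim. Otherwise root $T$ at a point other than a leaf, and make it binary by inserting internal edges of length zero.

We split $L$ into at most $\max\{1,3n/N\}$ pieces by a standard tree partition. If $n\le N$, take one piece. Otherwise call a vertex \emph{heavy} if it has more than $N$ leaves below it. At most $n/N$ heavy vertices have no heavy child; the leaves below each of them form a piece. The heavy vertices with exactly one heavy child form at most $2n/N$ paths. Along each path, group consecutive light subtrees, closing a group once it has at least $N$ leaves. Each path leaves at most one smaller group, which gives the stated count. Every piece has at most $2N$ leaves. Rooted at its common ancestor, it has edges of length at most $g$, except possibly one of length at most $2g$.

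Let $v$ be a vertex of a piece, and let $h=\lceil\log_2(2N)\rceil$. Write $|y|$ for the number of edges of the piece from $v$ down to $y$. For the leaves of the piece below $v$ with $|i|\le h$, put $w_i=2^{-|i|}/\rho(v,i)$. The sum of $2^{-|i|}$ over all its leaves below $v$ is $1$, and the omitted leaves contribute at most $1/2$. Hence $u_w(v)\ge1/2$ and $|w|\le e^{g(h+1)}$. Grouping pairs of leaves by their common ancestor $y$,
\[
\|w\|^2\le\sum_{|y|\le h}4^{-|y|}\rho(v,y)^{-2}\le e^{2g}\sum_{j=0}^h(e^{2g}/2)^j .
\]
So every piece is $(A,V,2g)$-legible, with
\[
A=2e^{g(h+1)},\qquad V=\min\big\{A,\ 2e^g\sqrt{h+1}\,\max\{1,e^{gh}2^{-h/2}\}\big\}.
\]
We have $AV=O_g(N^\gamma\log(1/\eps))$. For large $C'$, Theorem~\ref{thm:main} therefore gives a $\tau$-accurate forest in which each piece lies in one block.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:yule}, Part 1]
Let $h=(1-\alpha)h^*$ and $\omega=\eps^{\alpha'}$, where $\alpha'>0$ is a small constant. In this proof $C$ depends only on $\beta$. Branch points of the clade occur at height $s$ with intensity $\beta e^{\beta(h-s)}ds$. Below each of them are two independent Yule trees of age $s$, whose sizes are geometric with mean $e^{\beta s}$.

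For such a point $v$, let $N_v$ count the leaves below it, and let $W_v=\sum_{i,j}\rho(i,j)$ over those leaves. Then $\E N_v=2e^{\beta s}$ and $\E N_v^2\le Ce^{2\beta s}$. Grouping pairs by the height of their common ancestor,
\[
\E W_v=2e^{\beta s}\Big(1+2\beta\int_0^se^{(\beta-2)t}dt\Big)+2e^{(2\beta-2)s}\le F(s):=C(1+s)e^{\beta s}\max\{1,e^{(\beta-2)s}\}.
\]
Call $v$ \emph{bad} if $N_v>e^{\beta s}/\omega$ or $W_v>F(s)/\omega$. This has probability at most $3\omega$.

First delete all leaves below bad points. By Cauchy--Schwarz, this removes at most $C\sqrt\omega\,he^{\beta h}$ leaves in expectation. Next, whenever a child subtree of a branch point at height $s$ has a positive number of remaining leaves smaller than $\omega e^{\beta s}$, delete them, and repeat. Each child subtree is emptied at most once, so this removes at most $2\beta\omega he^{\beta h}$ leaves in expectation. The size of the clade divided by $e^{\beta h}$ converges in law to an exponential variable. So, with probability $1-o(1)$, the remaining set $K$ contains a $1-o(1)$ fraction of the clade.

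Root $[K]$ at its common ancestor. Consider an edge from height $s$ down to height $s'$. The number of leaves of $K$ below it is at least $\omega e^{\beta s}$ and at most $e^{\beta s'}/\omega$. Hence $s-s'\le g:=(2/\beta)\log(1/\omega)$. At an internal vertex $v$ of height $s$, put weight $e^s/|K_v|$ on each leaf of $K_v$. Then $u_w(v)=1$, $|w|=e^s$, and
\[
\|w\|^2\le \frac{e^{2s}F(s)}{\omega^3e^{2\beta s}}\le C\omega^{-3}(1+h)\max\{1,e^{(2-\beta)h}\}.
\]
So $K$ is $(A,V,g)$-legible with $A=e^h$ and $\eps AV\le C\omega^{-3/2}\sqrt{1+h}\,\eps^\alpha$. Also $e^{10g}=\omega^{-20/\beta}$. If $\alpha'$ is small enough, then $\tau\le\eps^{\alpha/2}$ in Theorem~\ref{thm:main} for all small $\eps$.
\end{proof}

\section{Tightness of the Result}\label{sec:tight}

This section concerns the CFN model. We start with three observations.

\paragraph{From couplings to corruptions.} Suppose the law of a site can be coupled with a law $\mu$ so that each leaf differs with probability at most $\eps/2$. Apply the coupling independently at all sites, and make no change if some leaf would exceed its budget. By Chernoff's bound and~\eqref{eq:standing}, that happens with probability at most $ne^{-\eps k/6}\le n^{-2}$. The result is an $\eps$-corruption whose law is within $n^{-2}$ of $\mu^{\otimes k}$.

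\paragraph{Changing an ancestor.} Fix a set of leaves below $x$, and let $\mu_m$ be their law when $\sigma_x$ has mean $m$. Couple two values of $\sigma_x$, with means $m$ and $m'$, so that they differ with probability $|m-m'|/2$. On an edge of length $\lambda$, copy the state with probability $e^{-\lambda}$ and otherwise draw a uniform state, using the same randomness in both processes. This couples $\mu_m$ and $\mu_{m'}$ so that
\begin{equation}\label{eq:couple}
\mathbb P[\text{leaf }i\text{ differs}]=\tfrac12|m-m'|\,\rho(i,x).
\end{equation}

\paragraph{Information about an ancestor.} For any point $x$ and any $J\subseteq L$ (compare~\cite{EKPS}),
\begin{equation}\label{eq:ekps}
\E\big[\E[\sigma_x\mid\sigma_J]^2\big]\le\sum_{j\in J}\rho(j,x)^2 .
\end{equation}
Moving $x$ a distance $\lambda$ away from all of $J$ multiplies both sides by $e^{-2\lambda}$. By induction, it remains to show that the left side is subadditive over observations that are independent given $\sigma_x$. Let two such observations have posterior means $m_1,m_2$. Their joint law has density $1+m_1m_2$ with respect to the product of the marginals, and the joint posterior mean is $(m_1+m_2)/(1+m_1m_2)$. Under the product law the signs of $m_1,m_2$ are independent and symmetric. Averaging $(m_1+m_2)^2/(1+m_1m_2)$ over the signs gives
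\[
\frac{m_1^2+m_2^2-2m_1^2m_2^2}{1-m_1^2m_2^2}\le m_1^2+m_2^2 ,
\]
where the left side is read as $1$ if $m_1^2=m_2^2=1$. This proves~\eqref{eq:ekps}.

\begin{proof}[Proof of Theorem~\ref{thm:erase}]
Order $S$ by distance from $o$. If $y$ precedes $x$, no leaf of $L_y$ is below $x$. Given one site, leave $L_o$ unchanged and treat the other sets in order. Let $m_x$ be the conditional mean of $\sigma_x$ given the original states of the earlier sets. By the Markov property, the conditional law of the states on $L_x$ is $\mu_{m_x}$. Using fresh randomness, transform them into a sample from $\mu_0$ by the coupling~\eqref{eq:couple}.

The new states on $L_x$ have law $\mu_0$ given the original and the new states of all earlier sets. So the new sets are independent and have their original marginals. A leaf $i\in L_x$ changes with probability $\frac12\rho(i,x)\E|m_x|$. By~\eqref{eq:ekps} and~\eqref{eq:erase}, this is at most $\eps/2$.
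\end{proof}

If two trees are erased to the same product law, the two couplings can be composed. A $2\eps$-corruption then makes data from the first tree look like clean data from the second, up to $n^{-2}$ in total variation. No test of model fit can detect such errors.

\begin{proof}[Proof of Corollary~\ref{cor:dense}, Parts 2 and 3]
Let $n=2^H$ and $\theta=e^{-g}$. The \emph{balanced tree} consists of two complete binary trees with $H-1$ levels of edges, whose roots are joined by a central edge. All edges have length $g$. Note that $\theta^h\min\{1,(2\theta^2)^{h/2}\}=2^{-\gamma h}$.

For Part~2 we may assume $n\eps^{1/\gamma}\ge12$. Let $h=\lceil\gamma^{-1}\log_2(1/\eps)\rceil$. There are $q=n2^{-h}\ge n\eps^{1/\gamma}/2$ vertices at $h$ edges above the leaves. Let $S$ consist of these vertices and the midpoint $o$ of the central edge. If $\theta^2\le1/2$, each $x\in S\setminus\{o\}$ satisfies
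\[
\sum_{j\text{ not below }x}\rho(j,x)^2\le\sum_{t\ge h}2^t\theta^{2(2t+1-h)}=\frac{\theta^2(2\theta^2)^h}{1-2\theta^4}\le(2\theta^2)^h .
\]
So, for every $\theta$, the left side of~\eqref{eq:erase} is at most $2^{-\gamma h}\le\eps$.

Assign $q$ fixed labeled clades to these $q$ positions uniformly at random. The product law in Theorem~\ref{thm:erase} does not depend on the assignment. At a cost of $n^{-2}$, we may therefore treat the output as independent of it. Choose one representative leaf from each clade. A forest with $p\le q/6$ trees contains at least $(q-3p)/4\ge q/8$ disjoint quartets of representatives, each inside one block. Since $\tau<g$, a $\tau$-accurate forest resolves all of them correctly. Condition on the set of four positions occupied by each quartet. The true quartet topologies are then independent and uniform, so all are correct with probability at most $3^{-q/8}$. This proves Part~2.

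For Part~3, give the central edge $yz$ length $\lambda$. Let $m$ be the conditional mean of $\sigma_y$ given the leaves on its side. The conditional mean of $\sigma_z$ is $e^{-\lambda}m$, and it would be $m$ if the edge were contracted. By~\eqref{eq:couple} and~\eqref{eq:ekps}, we can pass to the contracted tree by changing each leaf on the side of $z$ with probability at most
\[
\tfrac12\lambda\,\theta^{H-1}\E|m|\le\tfrac12\lambda\,2^{-\gamma(H-1)}\le\eps/2 .
\]
The three ways of pairing the four adjacent subtrees all give the same contracted tree.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:yule}, Part 2]
If $\beta\ge2$, then $e^{-h}\le\eps$ and every lineage satisfies~\eqref{eq:erase}. Let $\beta<2$, and let $H$ be the age of the tree. The expected number of lineages $x$ at height $h$ is $e^{\beta(H-h)}$. Grouping pairs $(x,j)$ by the height $t$ of their common ancestor,
\[
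\E\sum_x\sum_{j\text{ not below }x}\rho(j,x)^2=\int_h^H\beta e^{\beta(H-t)}\cdot2e^{\beta(t-h)}e^{\beta t}\cdot e^{-2(2t-h)}\,dt\le2e^{\beta(H-h)}e^{(\beta-2)h}.
\]
A lineage violates~\eqref{eq:erase} only if its inner sum exceeds $\eps^2e^{2h}$. The expected number of such lineages is therefore at most $2e^{\beta(H-h)}e^{(\beta-4)h}\eps^{-2}=2\eps^{2\alpha}e^{\beta(H-h)}$.
\end{proof}

Finally, we show that pairwise information is lost sooner. In the limit of long sequences, the next statement applies to every distance matrix. It contrasts with the case of clean data~\cite{R}.

\begin{proposition}[Pairwise Barrier]\label{prop:pairs}
Let $T,T'$ be balanced CFN trees with edges of length $g$ that differ only in the arrangement of their clades of size $2^h$, where $e^{-2gh}\le\eps/2$. By replacing each site with probability at most $\eps/2$, the two site distributions can be given identical two-leaf marginals.
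\end{proposition}

\begin{proof}
Let $\mu_T$ be the law of a site. Let $\mu_T^\circ$ be the law obtained when each leaf copies the state of the root of its clade. Choose $p$ with $p/(1-p)=e^{-2gh}$, and compare
\[
(1-p)\mu_T+p\mu_{T'}^\circ\qquad\text{with}\qquad(1-p)\mu_{T'}+p\mu_T^\circ .
\]
All means are zero. Within a clade, both correlations equal $(1-p)\rho(i,j)+p$. Between clades with roots $x,y$, both equal $p\,(\rho_T(x,y)+\rho_{T'}(x,y))$.
\end{proof}

\section{Implementation}\label{sec:impl}

There are at most $n-1$ merges, and $O(n^2)$ pairs of blocks are examined between two of them. Each pair involves $O(n^2R)$ stations and ladder points, and $R=O(\log k)$ by~\eqref{eq:standing}. An evaluation of $\widehat\Gamma_s$ takes $O(nk)$ operations.

The programs in Proposition~\ref{prop:probe} need only constant relative accuracy, and their coefficients lie between $e^{-O(R)}$ and $e^{O(R)}$. The feasible set for $\Sigma$ contains a ball of radius $e^{-O(R)}$ around $\rho+I$. The ellipsoid method therefore solves them in polynomial time. The remaining steps are shortest paths, a search over quartets, and the algorithm of~\cite{DMR}. We have not optimized the exponent.

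\section{Concluding remarks}

The lower bounds are proved for the CFN model. They match the algorithm in the worst case over trees with bounded edges, and for typical Yule clades. We do not claim that the algorithm is optimal on each individual tree; this would probably require $A$ and $V$ to vary along the tree. It would also be interesting to remove the logarithms and the factor $e^{10g}$, which is costly for very long edges. Finally, the results of~\cite{DMR} cover the general Markov model. Our probes need an eigenvector shared by all edges, and we do not know how deep one can see without it.

\begin{thebibliography}{99}
\bibitem{DMR} C.~Daskalakis, E.~Mossel and S.~Roch. Phylogenies without branch bounds: contracting the short, pruning the deep. \emph{SIAM J. Discrete Math.} 25, 2011. Numbering as in arXiv:0801.4190.
\bibitem{DMR2} C.~Daskalakis, E.~Mossel and S.~Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. \emph{Probab. Theory Related Fields} 149, 2011.
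\bibitem{ESSW} P.~L.~Erd\H{o}s, M.~Steel, L.~Sz\'ekely and T.~Warnow. A few logs suffice to build (almost) all trees (I). \emph{Random Structures Algorithms} 14, 1999.
\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.
\bibitem{GMS} I.~Gronau, S.~Moran and S.~Snir. Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges. \emph{Random Structures Algorithms} 40, 2012. Preliminary version in SODA 2008.
\bibitem{HL} S.~B.~Hopkins and A.~Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768, 2024.
\bibitem{JM} S.~Janson and E.~Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.} 32, 2004.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LPRT} Z.~Liu, J.~Park, T.~Rekatsinas and C.~Tzamos. On robust mean estimation under coordinate-level corruption. ICML 2021. arXiv:2002.04137.
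\bibitem{MHR} R.~Mihaescu, C.~Hill and S.~Rao. Fast phylogeny reconstruction through learning of ancestral sequences. \emph{Algorithmica} 66, 2013.
\bibitem{M04} E.~Mossel. Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.} 356, 2004.
\bibitem{M07} E.~Mossel. Distorted metrics on trees and phylogenetic forests. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 4, 2007.
\bibitem{MP} E.~Mossel and Y.~Peres. Information flow on trees. \emph{Ann. Appl. Probab.} 13, 2003.
\bibitem{MRS} E.~Mossel, S.~Roch and A.~Sly. Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{Ph} H.~Philippe et al. Resolving difficult phylogenetic questions: why more sequences are not enough. \emph{PLoS Biology} 9, 2011.
\bibitem{R} S.~Roch. Toward extracting all phylogenetic information from matrices of evolutionary distances. \emph{Science} 327, 2010. See also arXiv:1108.5781.
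\bibitem{ZT} F.~Zhang and V.~Y.~F.~Tan. Robustifying algorithms of learning latent trees with vector variables. NeurIPS 2021.
\end{thebibliography}

\appendix
\section{Clipped Estimator}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
By scaling we may take $s=1$. Then $|w|,|w'|\le A$ and $\|w\|,\|w'\|\le V$. Write $Z=w\cdot X$ and $Z'=w'\cdot X$ for a clean site, so that $\E ZZ'=\ip w{w'}$. Constants depend only on $Q$. There are three sources of error.

\emph{Clipping.} Root $T$ at a vertex $o$. For a vertex $v$ with parent $v^-$, let $\theta_v=\rho(v,v^-)$ and $\xi_v=X_v-\theta_vX_{v^-}$. Put $\theta_o=0$ and $\xi_o=X_o$. If parents are revealed before their children, the $\xi_v$ are martingale differences with $\E\xi_v^2=1-\theta_v^2$. Let $m_v=\sum_iw_i\rho(v,i)$, summed over the leaves at or below $v$. Then
\[
Z=\sum_vm_v\xi_v,\qquad \sum_vm_v^2(1-\theta_v^2)=\|w\|^2\le V^2 .
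\]
We have $|\xi_v|\le2\bar\nu$. Also $m_v\le\|w\|\le V$, because $\rho(i,v)\rho(v,j)\le\rho(i,j)$. From any state, the chain jumps on an edge of length $\lambda$ with probability at most $C\min\{1,\lambda\}$. So the conditional variance of $\xi_v$ is at most $C(1-\theta_v^2)$.

Applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to one vertex at a time gives $\E\exp(\pm Z/(2\bar\nu V))\le C$. Hence
\[
\E(Z-\psi(Z))^2\le CV^2e^{-B/(2\bar\nu V)}=CV^2\eps^2 ,
\]
and the same holds for $Z'$. By Cauchy--Schwarz, $|\E\psi(Z)\psi(Z')-\E ZZ'|\le C\eps V^2\le C\eps AV$.

\emph{Sampling.} On $k$ samples, the class $\{w\cdot X:|w|\le A\}$ has Rademacher complexity at most $\bar\nu A\sqrt{2\log(2n)/k}$. The map $\psi$ is $1$-Lipschitz, squaring is $4B$-Lipschitz on $[-2B,2B]$, and $4yy'=(y+y')^2-(y-y')^2$. By the contraction principle~\cite[Theorem~4.12]{LT}, the class of products $\psi(Z)\psi(Z')$ has Rademacher complexity at most $CAB\sqrt{\log n/k}$. These products are bounded by $\bar\nu AB$. By symmetrization and the bounded differences inequality, with probability at least $1-n^{-2}$ all their empirical means are within $CAB\sqrt{\log n/k}\le C\eps AB$ of their expectations. This event depends only on the clean data.

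\emph{Corruption.} Replacing $X^t$ by $Y^t$ changes the $t$-th product by at most
\[
B\sum_i(w_i+w'_i)\,|Y_i^t-X_i^t| .
\]
Each leaf is altered at no more than $\eps k$ sites, so the average change is at most $4\bar\nu\eps AB$.

Since $B=4\bar\nu V\log(1/\eps)$, the three errors sum to at most $C\eps AV\log(1/\eps)$.
\end{proof}

\end{document}
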